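# Adaptive Safety-Critical Control That Never Intervenes More Than the True-Parameter Filter: An Optimistic Control Barrier Function Approach

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper develops an event-triggered adaptive safety filter for systems with a bounded disturbance and with unknown parameters, from a known compact set, entering both the drift and the input matrix affinely. The known functions are locally Lipschitz, and the state is measured exactly. The only feasibility assumption is that the control barrier function program built from the *true* parameter has a locally bounded solution. No sign, rank or structure is required of the input matrix, and convex input constraints are allowed. From any interior initial state, and barring finite escape of the state, the filter keeps the system safe for all time. At every instant, its correction of the nominal input is no larger than that of the true-parameter filter at the same state. When the barrier condition has no margin, the sampling interval must shrink near the boundary according to an integral criterion. With at least two inputs and two parameters, this criterion is also necessary in the worst case for deterministic sampled-data filters facing bounded time-varying disturbances.

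**Keywords:** Safety filters; Control barrier functions; Adaptive control; Set membership; Event-triggered control

## 1. Introduction

A control barrier function (CBF) turns a state constraint into an affine inequality on the input. Projecting a nominal input onto that inequality is a quadratic program (QP), which serves as a safety filter [1]. When the model is uncertain, the inequality is usually tightened. The filter then corrects the nominal input more than an informed filter would, and it may become infeasible.

Adaptive CBFs (aCBFs) were introduced in [2] and combined with set-membership identification in [3], in both cases for uncertainty in the drift. An uncertain input matrix is harder, because the estimated model can lose control authority. Wang and Xu [4, Theorem 1] gave a singularity-free design for this case. It requires a diagonal input block whose entries have known signs and known lower bounds, unconstrained inputs, and an initial margin tied to the adaptation gains. Their extension [4, Theorem 2] allows a block with a sign-definite symmetric part. They observe that this extension is conservative and leave its improvement open.

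Other designs enforce the barrier inequality for every model that the data have not excluded [5, 6, 7]. They need that worst-case inequality to be feasible, or a backup controller valid for all parameters. Conservatism can vanish asymptotically under persistent excitation [8], and model-free designs exist under a structural high-gain property [9]. Closest to our feasibility assumption is the work of Capone et al. [10], which requires a barrier condition only for the true system and explores when the robust filter is infeasible. It assumes positive margins in that condition and in the initial state, and it uses state-derivative measurements with independent noise. Its guarantee holds with high probability, and its exploratory input is chosen without regard to the nominal one.

A filter that enforces the barrier inequality over a set of models containing the true one intervenes *at least* as much as the true-parameter filter. This paper shows that the opposite inequality is compatible with safety. To our knowledge, this has not been established before. The results are as follows.

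- **Safety without additional intervention (Theorem 1).** For locally Lipschitz data, we remove the structural assumptions of [4] on the input matrix, allow input constraints, and admit every interior initial state. The true-parameter QP need only have a locally bounded solution. Under a sampling condition, and barring finite escape, our filter is always feasible and safe, and its correction never exceeds the true-parameter correction.
- **Sampling (Theorems 1 and 2).** Let $\tau(h)$ be the longest sampling interval permitted at barrier value $h$. With $p$ parameters, $m$ inputs and $\nu=\max\{2,\min\{p,m\}\}$, the condition at zero margin is $\int_0^1\tau(r)^{-2/(\nu+1)}\,\mathrm dr=\infty$. For the diagonal systems of [4], one can take $\nu=2$ in every dimension.
- **Sharpness (Theorem 3).** For $p,m\ge2$, there is a system on which no deterministic sampled-data filter has both guarantees against all bounded disturbance signals if this integral converges.

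Several ingredients are borrowed. Acting on the most favourable plausible model is the optimism principle [10, 12]. Acting on unfalsified models and bounding the resulting mistakes is the approach of [11]. Inter-sample allowances are standard for sampled-data CBFs [13]. Our volume argument is related to Dudley's approximation of convex bodies [14] and to the parallel-body potential of [15]. The lower bound hides the parameter among separated directions, as is done for misspecified linear bandits [16].

Section 2 states the problem, and Section 3 gives the controller and the main theorem. Section 4 treats diagonal systems, Section 5 proves the lower bound, and Section 6 concludes. Two geometric lemmas are proved in the Appendix.

## 2. Preliminaries & Problem Statement

### 2.1. Notation

The Euclidean norm is $\|\cdot\|$, the $i$-th entry of a vector $z$ is $[z]_i$, and $a_+=\max\{a,0\}$. Vector inequalities are entrywise. The gradient $h_x$ is a row vector. The projection onto the nonempty closed convex input set $U\subset\mathbb R^m$ is denoted by $\Pi$. It is 1-Lipschitz.

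### 2.2. Control Barrier Function

For a known system $\dot x=f(x)+g(x)u$ and a safe set $\mathscr C=\{x:h(x)\ge0\}$, the CBF condition is $h_x(f+gu)+\gamma h\ge0$ with $\gamma>0$. If it holds along a solution, then $h(x(t))\ge e^{-\gamma t}h(x(0))$. The CBF-QP selects the input nearest to the nominal one among those satisfying the condition [1]. Replacing $\gamma h$ by $\gamma(h-\eta)$ introduces a margin $\eta$.

### 2.3. Problem Formulation

We study
$$
\dot x=A(x,u,\theta)+f_u(t,x),\qquad A(x,u,\vartheta)=f(x)+F(x)\vartheta+\Big(g(x)+\sum_{l=1}^p[\vartheta]_lG_l(x)\Big)u, \tag{1}
$$
where $x\in\mathbb R^n$, $u\in U$, and $\theta\in\mathbb R^p$ is unknown. The functions $f,F,g,G_l$, the gradient of $h\in C^1$, and the nominal controller $u_d:[0,\infty)\times\mathbb R^n\to U$ are known and locally Lipschitz. The unknown term $f_u$ is measurable in $t$ and continuous in $x$. All statements apply to every Carathéodory solution.

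**Assumption 1.** Known locally Lipschitz functions satisfy $\underline f_u(x)\le f_u(t,x)\le\overline f_u(x)$.

**Assumption 2.** The parameter $\theta$ lies in a known compact set $\Theta$.

Fix $\gamma>0$ and $\eta\in[0,1]$, and put
$$
\Psi(x,u,\vartheta)=h_xA(x,u,\vartheta)+\sum_{i=1}^n\min\big\{[h_x]_i[\underline f_u]_i,\,[h_x]_i[\overline f_u]_i\big\}+\gamma(h-\eta). \tag{2}
$$
This function is affine in $u$ and in $\vartheta$ separately. Along solutions, almost everywhere,
$$
\dot h+\gamma(h-\eta)\ge\Psi(x,u,\theta). \tag{3}
$$
The *true-parameter filter* is the CBF-QP that knows $\theta$ and the bounds on $f_u$. Its admissible set and the size of its correction are
$$
K(x)=\{u\in U:\Psi(x,u,\theta)\ge0\},\qquad J(t,x)=\operatorname{dist}\big(u_d(t,x),K(x)\big). \tag{4}
$$

**Assumption 3.** The set $K(x)$ is nonempty for $x\in\mathscr C$, and $\operatorname{dist}(0,K(x))$ is bounded on bounded subsets of $\mathscr C$.

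The second requirement is automatic when $U$ is bounded. Nothing is assumed about the other elements of $\Theta$.

**Remark 1.** The systems in [4, Theorems 1 and 2] have the form (1), and the hypotheses there imply Assumption 3 for $\eta=0$ and for all small $\eta>0$. To see this, let $x_2$ denote the actuated block in [4]. Where $h_{x_2}\ne0$, invertibility of the input block makes $\Psi(x,\cdot,\theta)$ a nonconstant affine function. Where $h_{x_2}=0$, their condition (ii) bounds $\Psi+\gamma\eta$ below by a positive constant. Thus each $x\in\mathscr C$ has an input with $\Psi>0$. That input remains admissible near $x$, and compactness gives the required bound. Their condition (iv) implies $h(x(0))>0$. Our only addition is local Lipschitz continuity of $h_x,\underline f_u,\overline f_u$ and $u_d$, which [4] does not state explicitly.

**Problem 1.** Without knowing $\theta$, choose $u(t)\in U$ so that, for all $t\ge0$, we have $h(x(t))>0$ and
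$$
\|u(t)-u_d(t,x(t))\|\le J(t,x(t)). \tag{5}
$$
Only finitely many controller updates may occur in each bounded time interval.

In particular, (5) forbids any correction when the nominal input satisfies the true CBF condition.

## 3. Optimistic aCBF-based Safe Control Design

### 3.1. Control Design

Choose $\sigma\in(0,1]$ and a nondecreasing function $\tau:(0,\infty)\to(0,1]$. Put $\Phi=\Psi+\sigma h$ and $\kappa=\gamma+3\sigma$. Start from $t_0=0$ and $\Theta_0=\Theta$, and write $x_k=x(t_k)$, $h_k=h(x_k)$ and $u_{d,k}=u_d(t_k,x_k)$.

*Control law.* At time $t_k$, let $(u_k,\vartheta_k)$ be any solution of the nonlinear program
$$
\min_{u\in U,\ \vartheta\in\Theta_k}\|u-u_{d,k}\|\quad\text{s.t.}\quad\Phi(x_k,u,\vartheta)\ge0. \tag{6}
$$
The constraint needs to hold for only one unfalsified parameter. Set $v_k=u_k-u_{d,k}$ and apply
$$
u(t)=\Pi\big(u_d(t,x(t))+v_k\big),\qquad t\in[t_k,t_{k+1}). \tag{7}
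$$

*Sampling rule.* Define the continuous function
$$
D_k(t)=\max_{\|v\|\le\|v_k\|,\ \vartheta\in\Theta}\Big|\Psi\big(x(t),\Pi(u_d(t,x(t))+v),\vartheta\big)-\Psi\big(x_k,\Pi(u_{d,k}+v),\vartheta\big)\Big|.
$$
Let $t_{k+1}$ be the first time after $t_k$ at which
$$
t-t_k=\tau(h_k),\qquad |h(x(t))-h_k|=h_k/2,\qquad\text{or}\qquad D_k(t)=\sigma h_k. \tag{8}
$$

*Adaptive law.* Put $\Delta_k=t_{k+1}-t_k$ and $\ell_k=(1-e^{-\gamma\Delta_k})/\gamma\le\Delta_k$. From the two samples, compute
$$
y_k=\frac{h_{k+1}-h_k}{\ell_k}+\gamma(h_k-\eta)=\frac1{\ell_k}\int_{t_k}^{t_{k+1}}e^{-\gamma(t_{k+1}-t)}\big(\dot h+\gamma(h-\eta)\big)\,\mathrm dt. \tag{9}
$$
Thus $y_k$ is a weighted mean of the left side of (3). Call step $k$ a *cut* if $y_k<-3\sigma h_k$. At a cut, define the deficit and the new parameter set by
$$
d_k=-y_k-2\sigma h_k,\qquad\Theta_{k+1}=\{\vartheta\in\Theta_k:\Phi(x_k,u_k,\vartheta)\le-d_k\}. \tag{10}
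$$
At any other step, set $d_k=0$ and $\Theta_{k+1}=\Theta_k$.

Let $[0,T)$ be the maximal interval on which this construction defines the solution.

**Theorem 1.** *Let $\nu=\max\{2,\min\{p,m\}\}$ and $s=(\nu+1)/2$. Suppose that*

*(i) Assumptions 1–3 hold;*

*(ii) $h(x(0))>0$;*

*(iii) either $\eta>0$, or*
$$
\int_0^1\tau(r)^{-1/s}\,\mathrm dr=\infty. \tag{11}
$$

*Then the controller (6)–(10) has the following properties.*

*(a) Program (6) has a solution at every step. Both $h(x(t))>0$ and (5) hold for all $t\in[0,T)$.*

*(b) If $T<\infty$, then $x$ is unbounded on $[0,T)$. Otherwise $t_k\to\infty$ and Problem 1 is solved. This is always the case when $\mathscr C$ is bounded.*

*(c) If $\eta>0$ and both $x(t)$ and $u_d(t,x(t))$ are bounded, then $\inf_t h(x(t))>0$ and there are only finitely many cuts.*

*Proof.* **Step 1: feasibility.** We show by induction that $h_k>0$ and that $\Theta_k$ is compact and contains $\theta$. Assume this at step $k$. Every pair $(u,\theta)$ with $u\in K(x_k)$ is feasible in (6). The feasible set is closed and the cost is coercive in $u$, so a minimizer exists.

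By continuity, $t_{k+1}>t_k$. By (8), $h\ge h_k/2$ throughout the step, including its endpoint. Taking $v=v_k$ in $D_k$ gives
$$
\Psi(x(t),u(t),\theta)\ge\Psi(x_k,u_k,\theta)-\sigma h_k .
$$
By (3) and (9), $\Phi(x_k,u_k,\theta)\le y_k+2\sigma h_k$. Hence a cut retains $\theta$, which completes the induction.

**Step 2: comparison with the true-parameter filter.** Since $u_d\in U$, (7) gives $\|u(t)-u_d(t,x(t))\|\le\|v_k\|$. Suppose that $J(t,x(t))<\|v_k\|$ for some $t\in[t_k,t_{k+1})$. Choose $u^*\in K(x(t))$ attaining this distance, and put
$$
v=u^*-u_d(t,x(t)),\qquad u'=\Pi(u_{d,k}+v).
$$
Because $D_k(t)\le\sigma h_k$, we have $\Phi(x_k,u',\theta)\ge\Psi(x(t),u^*,\theta)\ge0$. So $(u',\theta)$ is feasible in (6). But $\|u'-u_{d,k}\|\le\|v\|<\|v_k\|$, which contradicts optimality. This proves (a).

It remains to exclude sampling times that accumulate while $h$ tends to zero. At every step $y_k\ge-3\sigma h_k-d_k$, so (9) yields
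$$
h_{k+1}-h_k\ge\ell_k(\gamma\eta-\kappa h_k-d_k). \tag{12}
$$

**Step 3: bounds on the deficits.** Suppose that $\|x\|,\|u\|\le R$ on $[0,T)$. On these balls, uniformly over $\Theta$, let $M\ge\max\{1,R\}$ bound $|y_k|$, the gradients of $\Phi$ in $u$ and in $\vartheta$, and the Lipschitz constant of $t\mapsto\Phi(x(t),u,\vartheta)$ for fixed $(u,\vartheta)$. Then $d_k\le M$. The constant $M$ can be chosen independently of $\tau$ and $\eta$. By (6) and (10),
$$
\Phi(x_k,u_k,\vartheta_k)\ge0,\qquad\Phi(x_j,u_j,\vartheta_k)\le-d_j\quad\text{for every cut } j<k. \tag{13}
$$

We first use (13) in parameter space. For a cut $j$, let $\phi_j$ be the gradient of $\Phi(x_j,u_j,\cdot)$. It is nonzero, because the cut removes $\vartheta_j$ and retains $\theta$. By (13),
$$
\phi_j^\top(\vartheta_j-\vartheta_k)\ge d_j\qquad(k>j).
$$
Apply Lemma 1 to any finite collection of cuts, listed in reverse order, with $z_j=\vartheta_j$, $\xi_j=\phi_j/\|\phi_j\|$, $\rho_j=0$ and $\delta_j=d_j/M$. Embedding $\mathbb R^p$ in $\mathbb R^q$, we obtain
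$$
\sum_k d_k^{(q+1)/2}\le E_q<\infty\qquad\text{for every integer }q\ge p. \tag{14}
$$

We next use (13) in input space. Let $b_k$ be the gradient of $\Phi(x_k,\cdot,\vartheta_k)$. For cuts $j<k$, (13) gives $\Phi(x_k,u_j,\vartheta_k)\le-d_j+M(t_k-t_j)$, and therefore
$$
b_k^\top(u_k-u_j)\ge d_j-M(t_k-t_j).
$$
If $\nu\ge m$, embed $\mathbb R^m$ in $\mathbb R^\nu$. Lemma 2 then bounds $\sum d_k^s$ over the cuts that start in any time interval of length one. If $\nu<m$, then $\nu\ge p$ and (14) applies with $q=\nu$.

In either case there is a constant $E$, independent of $\tau$ and $\eta$, such that every finite block of consecutive steps with total duration $S$ satisfies
$$
\sum d_k^s\le E(1+S),\qquad\sum\Delta_k^{1-1/s}d_k\le E^{1/s}(1+S). \tag{15}
$$
The second inequality follows from the first by Hölder's inequality.

**Step 4: reduction of (b).** Suppose that $T<\infty$ and $x$ is bounded. By (5) and Assumption 3, $u$ is bounded, so $x$ is Lipschitz in time. The solution cannot escape within a step. Hence there are infinitely many steps, and $\Delta_k\to0$.

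Both $|h(x(t))-h_k|$ and $D_k(t)$ are at most a fixed constant times $t-t_k$. So, for some $L$,
$$
\Delta_k\ge\min\{\tau(h_k),\,h_k/L\}. \tag{16}
$$
Since $\tau$ is positive and nondecreasing, $h_k\to0$. The next two steps show that this is impossible.

**Step 5: the case $\eta>0$.** Whenever $x$ and $u$ are bounded on $[0,T)$, with $T$ finite or not, (14) gives $d_k\to0$. For large $k$, (12) then shows that $h_{k+1}\ge h_k$ whenever $h_k\le\gamma\eta/(2\kappa)$. Since $h_{k+1}\ge h_k/2$ at every step, $\inf_kh_k>0$. This proves (b) for $\eta>0$.

Under the hypotheses of (c), $u$ is bounded by (5) and Assumption 3, so the same argument gives $\inf_t h(x(t))>0$. Every cut has $d_k>\sigma h_k$, so only finitely many cuts occur.

**Step 6: the case $\eta=0$.** Put $\omega(r)=\max\{r,\tau(r)^{1/s}\}$. Since $\Delta_k\le\tau(h_k)$, (12) and (15) give
$$
\sum_k\frac{(h_k-h_{k+1})_+}{\omega(h_k)}\le\kappa T+\sum_k\Delta_k^{1-1/s}d_k<\infty .
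$$
The intervals $[h_{k+1},h_k]$ of the decreasing steps cover $(0,h_0)$, because $h_k\to0$. On each of them $2r\ge h_k$, so $\omega(2r)\ge\omega(h_k)$. It follows that $\int_0^{h_0}\mathrm dr/\omega(2r)<\infty$, so $1/\omega$ is integrable at zero.

By monotonicity, $r/\omega(r)\le\int_0^r\mathrm d\rho/\omega(\rho)$, which tends to zero with $r$. Thus $\omega=\tau^{1/s}$ near zero, and the integral in (11) is finite. This contradicts (iii). ∎

For $\tau(r)=\min\{1,cr^a\}$ with $c,a>0$, condition (11) holds exactly when $a\ge s$. The coefficient $c$ is arbitrary, so it needs no tuning against the size of the uncertainty.

**Remark 2.** Consider $\dot x=-1+\theta u$ with $U=[-1,1]$, $\Theta=[-2,2]$, $h=x$ and $\eta=0$. For $\gamma x<1$, no input satisfies the CBF condition for all parameters. Theorem 1 nevertheless applies whenever $|\theta|\ge1$, and this is exactly when safety is possible with $\theta$ known. It includes $|\theta|=1$, where the CBF condition has no margin at the boundary.

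### 3.2. Closed-form Solution

Program (6) is nonconvex. With unconstrained inputs and a parameter box, as in [4], it has an explicit solution.

**Proposition 1.** *Let $U=\mathbb R^m$ and let $\Theta$ be a polytope. Then $\Theta_k$ is a polytope. For its vertices $\vartheta^l$, write $\Phi(x_k,u_{d,k}+v,\vartheta^l)=a^l+(b^l)^\top v$. If some $a^l\ge0$, then $(u_{d,k},\vartheta^l)$ solves (6). Otherwise, a solution is*
$$
u_k=u_{d,k}-\frac{a^l}{\|b^l\|^2}\,b^l,\qquad\vartheta_k=\vartheta^l,
$$
*where $l$ minimizes $|a^l|/\|b^l\|$ among the vertices with $b^l\ne0$.*

*Proof.* Each cut intersects $\Theta_k$ with a half-space. An affine function attains its maximum over a polytope at a vertex. The feasible corrections therefore form the union of the sets $\{v:a^l+(b^l)^\top v\ge0\}$, which is nonempty by Theorem 1(a). The formula gives a point of this union nearest to the origin. ∎

**Remark 3.** Some convenient features of [4] are lost. The input may jump at sampling times, and the controller stores a set rather than a few scalars. The number of vertices can be exponential in $p$, and we make no claim of polynomial-time computation.

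### 3.3. Decay Rate and Periodic Sampling

The filter does not enforce the true CBF condition pointwise. It does nearly retain the decay bound that this condition provides. With a margin, it can also sample periodically.

**Proposition 2.** *Assume (i) and (ii) of Theorem 1. Suppose that $\|x\|,\|u\|\le R$ on $[0,T)$, and that $u_d$ is bounded and Lipschitz on $[0,\infty)\times\{\|x\|\le R\}$. There is a constant $C$, depending on $R$, $\sigma$ and the problem data but not on $\tau$ or $\eta$, with the following properties.*

*(a) If $\eta=0$ and $\tau(r)\le(cr)^s$, then for $j\le k$,*
$$
h_k\ge h_j\exp\big(-(\gamma+6\sigma)(t_k-t_j)-Cc\,(1+t_k-t_j)\big).
$$

*(b) If $\tau$ is constant, $\kappa\tau\le1$, and $h_0\ge\eta\ge C\tau^{1/s}$, then $t_k=k\tau$ and $h(x(t))\ge\gamma\eta/(4\kappa)$ for all $t\ge0$.*

*Proof.* (a) By (12), $h_{k+1}\ge e^{-\gamma\Delta_k}h_k-\Delta_k(3\sigma h_k+d_k)$. Use $\ln z\le z-1$, $h_{k+1}\ge h_k/2$ and $1/h_k\le c\Delta_k^{-1/s}$ to get
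$$
\ln\frac{e^{-\gamma\Delta_k}h_k}{h_{k+1}}\le6\sigma\Delta_k+2c\,\Delta_k^{1-1/s}d_k .
$$
Summing and applying (15) proves the claim.

(b) Put $\eta'=\gamma\eta/\kappa\le h_0$. By (12),
$$
h_{k+1}-\eta'\ge(1-\kappa\ell_k)(h_k-\eta')-\Delta_kd_k .
$$
Since $\kappa\Delta_k\le1$, we have $\ell_k\ge\Delta_k/2$ and $0\le1-\kappa\ell_k\le e^{-\kappa\Delta_k/2}$. Iteration gives
$$
h_N\ge\eta'-\sum_{k<N}e^{-\kappa(t_N-t_{k+1})/2}\Delta_kd_k .
$$
Group the steps by the integer part of $t_N-t_{k+1}$. Each group has duration at most two, so by (15) its sum of $\Delta_kd_k$ is at most $3(E\tau)^{1/s}$. Hence
$$
h_N\ge\eta'-\frac{3(E\tau)^{1/s}}{1-e^{-\kappa/2}} .
$$
Under the present hypotheses, (16) holds at all steps with one constant $L$. Since $\tau\le\tau^{1/s}$, a large enough $C$ gives $h_N\ge\eta'/2\ge L\tau$. Then $\Delta_N=\tau$, and $h\ge\eta'/4$ between samples. ∎

## 4. Tightening the Parameter Set with Full-State Data

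The adaptive law (10) uses only the increments of $h$. The increments of the whole state give further constraints, as in set-membership identification [3, 5]. After every step, intersect $\Theta_{k+1}$ with the set of $\vartheta$ satisfying
$$
\int_{t_k}^{t_{k+1}}\underline f_u\,\mathrm dt\ \le\ x_{k+1}-x_k-\int_{t_k}^{t_{k+1}}A(x,u,\vartheta)\,\mathrm dt\ \le\ \int_{t_k}^{t_{k+1}}\overline f_u\,\mathrm dt. \tag{17}
$$
For the diagonal class of [4, Theorem 1], this makes the sampling exponent independent of all dimensions.

**Theorem 2.** *Suppose that each entry of $A$ depends on at most one entry of $u$. If the controller also uses (17), then Theorem 1(a),(b) and Proposition 2 hold with $s=3/2$, for all $n$, $m$ and $p$.*

*Proof.* The constraints (17) define a closed polyhedron containing $\theta$. Thus Steps 1 and 2 and relations (12)–(14) remain valid. It suffices to prove (15) with $s=3/2$ when $x$ and $u$ are bounded and $u_d$ is Lipschitz on the region visited, since these conditions hold wherever (15) is used. Below, $M$ and $C$ depend only on these bounds and the problem data.

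Fix a row $i$, and let $\mu$ be the input entry that acts on it (any entry, if none does). Put
$$
P(x,\mu,\vartheta)=[A(x,u,\vartheta)+\underline f_u(x)]_i,\qquad w_k=\frac{x_{k+1}-x_k}{\Delta_k},\qquad\alpha_{k,i}=\big(P(x_k,\mu_k,\vartheta_k)-[w_k]_i\big)_+ ,
$$
where $\mu_k=\mu(t_k)$. For $j<k$, (17) shows that the mean of $P(x(t),\mu(t),\vartheta_k)$ over step $j$ is at most $[w_j]_i$. During that step, $\|x(t)-x_k\|$ and $|\mu(t)-\mu_j|$ are at most a constant times $t_k-t_j$. Therefore
$$
P(x_k,\mu_j,\vartheta_k)\le[w_j]_i+M(t_k-t_j).
$$
Let $c_k$ be the slope of $P(x_k,\cdot,\vartheta_k)$, with $|c_k|\le M$. Whenever $\alpha_{k,i}>0$, subtraction gives
$$
c_k(\mu_k-\mu_j)-\big([w_k]_i-[w_j]_i\big)+M(t_k-t_j)\ge\alpha_{k,i}.
$$
Consider those $k$ with $\alpha_{k,i}>0$ and $t_k\in[t',t'+1)$. Apply Lemma 1 in the plane with
$$
z_k=(\mu_k,[w_k]_i),\quad\xi_k=\frac{(c_k,-1)}{\sqrt{1+c_k^2}},\quad\rho_k=M(t_k-t'),\quad\delta_k=\frac{\alpha_{k,i}}{1+M}.
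$$
It gives $\sum\alpha_{k,i}^{3/2}\le C$ on each such interval. Reversing signs gives the same bound for
$$
\beta_{k,i}=\big([w_k-A(x_k,u_k,\vartheta_k)-\overline f_u(x_k)]_i\big)_+ .
$$

Since $h_x$ is Lipschitz and $\Delta_k/\ell_k=1+O(\Delta_k)$, (9) and (2) yield
$$
y_k\ge h_x(x_k)w_k+\gamma(h_k-\eta)-C\Delta_k\ge\Psi(x_k,u_k,\vartheta_k)-C\Big(\Delta_k+\sum_i(\alpha_{k,i}+\beta_{k,i})\Big).
$$
By (6), $\Psi(x_k,u_k,\vartheta_k)\ge-\sigma h_k$. Hence $d_k\le C\big(\Delta_k+\sum_i(\alpha_{k,i}+\beta_{k,i})\big)$. Together with $\Delta_k^{3/2}\le\Delta_k$, this proves (15). ∎

## 5. A Worst-Case Example

Fix $\nu\ge2$ and $s=(\nu+1)/2$. Consider the scalar system
$$
\dot x=-x+\theta_0+b^\top u+f_u(t),\qquad b=(\lambda,1)\in\mathbb R^\nu,\qquad0\le f_u\le8, \tag{18}
$$
with $h=x$, $\gamma=1$, $U=\mathbb R^\nu$ and $u_d=0$. The unknowns are $\theta_0\in[-4,0]$ and $\lambda\in\mathbb R^{\nu-1}$, which lies within distance $1/2$ of $(1,0,\dots,0)$. Thus $p=m=\nu$ and $1\le\|b\|\le2$. Here $\Psi=\theta_0-\eta+b^\top u$ and $J=(\eta-\theta_0)/\|b\|\le5$, so Assumptions 1–3 hold for every parameter.

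A *$\tau$-sampled filter* is any deterministic rule that, at time $t_k$, uses $x_0,\dots,x_k$ to choose a finite $\Delta_k\ge\tau(x_k)$ and a bounded measurable input on $[t_k,t_{k+1})$. Its memory and computation are unrestricted.

**Theorem 3.** *There is $c_*>0$, depending only on $\nu$, with the following property. Let $x(0)>0$, let $\tau:(0,\infty)\to(0,1]$ be nondecreasing, and suppose that either*

*(a) $\eta=0$ and the integral in (11) is finite; or*

*(b) $\tau$ is constant and $0<\eta\le c_*\tau^{1/s}$.*

*Then no $\tau$-sampled filter solves Problem 1 for all parameters and all measurable disturbances in (18).*

*Proof.* Suppose that such a filter exists. We prescribe the values $y_k$, which determine the samples through (9), and check that an admissible system produces them.

The directions $b/\|b\|$ form a set $\Xi$ with nonempty interior in the unit sphere. A maximal separated subset of $\Xi$ gives a covering of $\Xi$. Comparing surface areas, we find $c_0>0$ such that, for every $\delta\in(0,1]$, the set $\Xi$ contains at least $c_0\delta^{1-s}$ points at mutual distance at least $3\sqrt\delta$.

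For $\xi\in\Xi$ and $r\in[1,2]$, let the *model* $(\xi,r)$, of *radius* $r$, be the parameter with $b/\|b\|=\xi$ and $\theta_0=\eta-r\|b\|$. It is admissible and has $J=r$. Let $\bar u_k$ be the mean of the input over step $k$, with the weight used in (9). If the disturbance equals a constant $w$ on that step, then
$$
y_k=\|b\|(\xi^\top\bar u_k-r)+w .
$$
Call a model *consistent* if some admissible disturbance makes it produce all values prescribed so far. Two facts follow.

1. If a model of radius $r$ is consistent, then (5) forces $\|\bar u_k\|\le r$ on the next step.
2. A consistent model $(\xi,r)$ survives the prescription $y_k=-\delta\le0$ whenever $\xi^\top\bar u_k-r\le-\delta$, because the required $w$ then lies in $[0,8]$.

Call $r$ *open* if all models with radius in $[r,2]$ are consistent. Initially $1$ is open. By the two facts, it stays open as long as we prescribe $y_k=0$.

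**Claim.** *Suppose that $r$ is open, $\delta\in(0,1]$, and $r'=r+\delta+N\delta^s/c_0\le2$. After at most $N$ steps with $y_k=-\delta$, the radius $r'$ is open.*

To prove this, choose $Q\ge c_0\delta^{1-s}$ separated directions $\xi^l$ as above. While one of the models $(\xi^l,r)$ is consistent, $\|\bar u_k\|\le r$, so every model of radius at least $r+\delta$ survives the next step. The model $(\xi^l,r)$ can be lost only if $(\xi^l)^\top\bar u_k>r-\delta$, which implies $\|\xi^l-\bar u_k/r\|^2<2\delta$. By separation, at most one of these $Q$ models is lost per step. Hence $r+\delta$ is open after any number of steps up to $Q$. Repeating the argument at most $\lceil N/Q\rceil\le1+N\delta^{s-1}/c_0$ times proves the claim.

(a) Replace $\tau(r)$ by $\min\{\tau(r),r\}$. The filter is still $\tau$-sampled, and the integral is still finite because $s>1$. Put $a_j=2^{-j}$ and $\delta_j=\tau(a_{j+1})^{1/s}$. Then
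$$
\sum_{j\ge0}\delta_j<\infty,\qquad\sum_{j\ge0}\frac{a_j}{\delta_j}\le4\int_0^1\tau(r)^{-1/s}\,\mathrm dr<\infty .
$$
Choose $j_0$ so that
$$
\sum_{j\ge j_0}\Big(\delta_j+\frac{\delta_j^s+a_j/\delta_j}{c_0}\Big)\le1. \tag{19}
$$
Prescribe $y_k=0$ until $x_k\le a_{j_0}$. This occurs because $x_k=e^{-t_k}x_0$ and $t_k\to\infty$. From then on, prescribe $y_k=-\delta_j$ whenever $x_k\in(a_{j+1},a_j]$, and call this stage $j$.

During stage $j$ we have $x_{k+1}+\delta_j=e^{-\Delta_k}(x_k+\delta_j)$ and $\Delta_k\ge\delta_j^s$. Each step therefore lowers $x$ by at least $\delta_j^{s+1}/2$, and the stage has at most $1+a_j\delta_j^{-s-1}$ steps. By the claim and (19), the models of radius $2$ remain consistent throughout. Any one of them produces the whole prescribed sequence with an admissible disturbance, so $x_k>0$ for all $k$. Consequently,
$$
x_k-x_{k+1}=(e^{\Delta_k}-1)(x_{k+1}+\delta_j)\ge\Delta_k\delta_j .
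$$
Stage $j$ thus lasts at most $a_j/\delta_j$. These durations are summable, which contradicts $t_k\to\infty$.

(b) Prescribe $y_k=0$ until $x_k\le2\eta$. This occurs because $x_k-\eta=e^{-t_k}(x_0-\eta)$. Then prescribe $y_k=-2\eta$ for $N=\lceil2/\tau\rceil\le3/\tau$ steps. The claim permits this if $2c_*+3(2c_*)^s/c_0\le1$. During these steps $x_{k+1}+\eta=e^{-\Delta_k}(x_k+\eta)$. At their end, $x\le3\eta e^{-2}-\eta<0$, a contradiction. ∎

**Remark 4.** The upper and lower bounds match. For (18), our controller has $D_k=0$, holds its input constant between samples, and satisfies $|\dot x|\le x+22$ and $x\le\max\{x(0),22\}$. If $\tau(r)\le\min\{r,1\}/50$, only the first condition in (8) ever triggers, so the controller is a $\tau$-sampled filter. For such $\tau$ and $\eta=0$, Problem 1 is solvable for (18) by a $\tau$-sampled filter *if and only if* (11) holds. Likewise, for fixed $x(0)>0$ and small constant $\tau$, Proposition 2(b) and Theorem 3(b) show that the least sufficient margin has order $\tau^{2/(\nu+1)}$. Adding inputs or parameters that have no effect extends the example to all $p,m$ with $\min\{p,m\}=\nu$.

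**Remark 5.** For $\nu=2$, (18) is the equation satisfied by $h=z_1+z_2$ in the system
$$
\dot z_1=-z_1-z_2+\theta_0+\lambda[u]_1+f_u(t),\qquad\dot z_2=[u]_2 .
$$
Its input matrix is diagonal, with entries at least $1/2$. Samples of $z$ reveal no more than samples of $h$, because $z_2$ is determined by its initial value and the input. Thus the exponent $3/2$ in Theorem 2 cannot be lowered, even when the signs and lower bounds required in [4] are known. This argument uses time-varying disturbances. We do not claim that (11) is necessary when $f_u$ is a fixed Lipschitz function of the state.

**Remark 6.** The right side of (5) cannot in general be multiplied by a constant $c<1$. In (18) with $\eta=0$, $f_u=0$ and $\theta_0<0$, the bound $\|u\|\le cJ$ gives $\dot x\le-x+(1-c)\theta_0$, so the state leaves the safe set.

## 6. Conclusion

Under Assumptions 1–3, and barring finite escape, unknown parameters in the drift and the input matrix need not increase the correction applied by a safety filter. Their cost appears in the sampling rate instead. We determined this cost in the worst case for systems with at least two inputs and two parameters, and for the diagonal class. Measurement noise and computationally efficient versions of (6) remain to be studied.

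## Appendix

**Lemma 1.** *Consider finite sequences of points $z_k\in\mathbb R^q$ with $\|z_k\|\le R$, unit vectors $\xi_k$, and numbers $\rho_k,\delta_k\in[0,R]$. Suppose that*
$$
\xi_k^\top(z_k-z_j)+\rho_k-\rho_j\ge\delta_k\qquad\text{for all }j<k.
$$
*Then $\sum_k\delta_k^{(q+1)/2}\le C_qR^{(q+1)/2}$, where $C_q$ depends only on $q$.*

*Proof.* By scaling, take $R=1$. Let $B_k$ be the closed ball with centre $z_k$ and radius $1+\rho_k$, and consider its cap
$$
H_k=\{y\in B_k:\xi_k^\top(y-z_k)>1+\rho_k-\delta_k\}.
$$
If $j<k$ and $y\in B_j$, then
$$
\xi_k^\top(y-z_k)\le1+\rho_j+\xi_k^\top(z_j-z_k)\le1+\rho_k-\delta_k .
$$
So $H_k$ misses every earlier ball, and the caps are pairwise disjoint. They all lie in the ball of radius $3$ about the origin.

The cap $H_k$ has height $\delta_k$ and base radius $\sqrt{2(1+\rho_k)\delta_k-\delta_k^2}\ge\sqrt{\delta_k}$. Let $V_q$ be the volume of the unit ball in $\mathbb R^q$, with $V_0=1$. The inscribed cone shows that $H_k$ has volume at least $V_{q-1}\delta_k^{(q+1)/2}/q$. The claim follows with $C_q=q\,3^qV_q/V_{q-1}$. ∎

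**Lemma 2.** *Let $\nu\ge2$, $s=(\nu+1)/2$ and $M\ge1$. Consider finite sequences $u_k,b_k\in\mathbb R^\nu$ of norm at most $M$, numbers $d_k\in(0,M]$, and increasing times $t_k$ in an interval of length one. Suppose that*
$$
b_k^\top(u_k-u_j)\ge d_j-M(t_k-t_j)\qquad\text{for all }j<k. \tag{A.1}
$$
*Then $\sum_kd_k^s$ is bounded by a constant depending only on $\nu$ and $M$.*

*Proof.* No lower bound on $\|b_k\|$ is available, so we group the indices by its size.

First take the indices with $4M\|b_k\|\le d_k$, and let $\Sigma$ be the sum of their $d_k$. For consecutive such indices $j<k$, (A.1) gives $d_j\le M(t_k-t_j)+d_k/2$. Summing yields $\Sigma-M\le M+\Sigma/2$, so $\Sigma\le4M$. These indices contribute at most $4M^s$.

Every other index has $d_k<4M\|b_k\|$. It therefore belongs to exactly one class
$$
\beta/2<\|b_k\|\le\beta,\qquad\beta=2^{-i}M,\quad i=0,1,\dots
$$
For class $i$, divide the time interval into $2^i$ pieces of length $\beta/M$. On a piece that starts at $t'$, put
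$$
\xi_k=\frac{b_k}{\|b_k\|},\qquad\delta_k=\frac{d_k}{\beta}\le4M,\qquad\rho_k=\delta_k+\frac{2M(t_k-t')}{\beta}\le4M+2 .
$$
For $j<k$ in this class and piece, dividing (A.1) by $\|b_k\|$ gives
$$
\xi_k^\top(u_k-u_j)\ge\delta_j-\frac{2M(t_k-t_j)}{\beta}.
$$
This is the same as $\xi_k^\top(u_k-u_j)+\rho_k-\rho_j\ge\delta_k$. By Lemma 1, the piece contributes at most $C_\nu(4M+2)^s\beta^s$ to $\sum d_k^s$. All pieces and classes together contribute at most
$$
C_\nu(4M+2)^sM^s\sum_{i\ge0}2^{i(1-s)},
$$
which is finite because $s>1$. ∎
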